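# A Thickening and Branching Approach for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case cost of solving smooth mathematical programs with complementarity constraints. The Lasry–Lions homotopy of Wang, Themelis, Markovsky and Patrinos returns an $\epsilon$-approximate Clarke stationary point after $O(\epsilon^{-4}\log\epsilon^{-1})$ gradient evaluations. Under the same assumptions, we compute an approximate Mordukhovich stationary point with $O(\epsilon^{-3})$ evaluations. All subproblems are convex, and the total work, including their solution, is $\tilde O(\epsilon^{-3})$ times a polynomial in the number of constraints. Where a local error bound holds, the same output is approximately Bouligand stationary. This guarantee costs an additive term $\tilde O(2^k\epsilon^{-2})$, again up to a polynomial factor, where $k$ bounds the rank deficiency of the active constraint gradients. The exponent $3$ is optimal for deterministic methods, and the base $2$ is optimal under the strong exponential time hypothesis.

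## 1 Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$
\operatorname*{minimize}_{x\in C}\ f(x)\quad\text{subject to}\quad G(x)\ge0,\quad H(x)\ge0,\quad\langle G(x),H(x)\rangle=0. \tag{1.1}
$$

Here $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^p$ are smooth, $C\subseteq\mathbb R^n$ is closed and convex, and the feasible set is nonempty. Such problems model contact, market equilibria and bilevel decisions [13].

Several stationarity concepts are in use [18]. Clarke (C-) stationarity and the stronger Mordukhovich (M-) stationarity are sign conditions on multipliers, and both can hold at points with feasible descent directions. Bouligand (B-) stationarity excludes such directions. It involves every branch of the feasible set through the point, and there can be $2^p$ of them.

Most convergence results are asymptotic. The regularization of Kanzow and Schwartz [11] and the SQP method of Benko and Gfrerer [1] have M-stationary limit points. Fukushima and Tseng [6] treat B-stationarity with an $\epsilon$-active set method, for linear constraints under a linear independence condition. Nurkanović and Leyffer [16] reach B-stationary points under the MPCC Mangasarian–Fromovitz constraint qualification (MPCC-MFCQ), using combinatorial subproblems. Hu, Liu, Zeng and Zhang [9] study randomized branch methods for linear and quadratic MPCCs, and Wang and Biegler [22] use multipliers to shrink the combinatorial test. For the hardness of related stationarity tests, see [19, 24].

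Our starting point is the worst-case analysis of Wang, Themelis, Markovsky and Patrinos [20]. They smooth the constraints with the Lasry–Lions envelope and follow the penalty analysis of Grapiglia [7]. From a nearly feasible point, they obtain an approximate C-stationary point in $O(\epsilon^{-4}\log\epsilon^{-1})$ gradient evaluations [20, Theorem 5.10]. Their limit points are C-stationary under a constraint qualification called BCCQ, and M-stationary if the constraints are also "well behaved" [20, Theorem 4.11]. The subsequent paper [21] develops an augmented Lagrangian version for vertical complementarity constraints, again for C- and M-stationarity. For ordinary nonlinear programs with a feasible start, bounds of order $\epsilon^{-4}$ and $\epsilon^{-3}$, for different criteria, appear in [12] and [5].

The restriction to C-stationarity is inherent in the smoothing. Take $f(x)=\|x-(1,1)\|^2$ with $0\le x_1\perp x_2\ge0$, and start at the origin. By symmetry, gradient steps on the smoothed problems stay on the diagonal. The homotopy therefore converges to the origin, which is a local maximizer and is not M-stationary.

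### 1.1 Contribution

First, we strengthen [20, Theorem 5.10] under its own assumptions. The Clarke cone in its conclusion is replaced by the limiting normal cone, and the number of gradient evaluations drops to $O(\epsilon^{-3})$. The subproblems require $\tilde O(\min\{p^2,\epsilon^{-1/2}\}\epsilon^{-3})$ matrix–vector products and projections in total. The idea is to thicken the complementarity set by a width proportional to the step length. One convex subproblem then yields either descent or M-multipliers.

Second, the output is approximately B-stationary wherever a local error bound holds and the active gradients have rank deficiency at most $k$. The additional work is $2^k\operatorname{poly}(p)\,\tilde O(\epsilon^{-2})$. If these conditions hold uniformly, the whole method can be run at this cost. The key result, Lemma 3.2, shows that a small family of branches imitates every nearby feasible point. It applies at infeasible iterates and needs no identification of the active set. As a consequence, the C-stationary limits of [20, Theorem 4.11] are upgraded to B- and M-stationary limits under a weaker constraint qualification.

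Third, we show that the factor $2^k$ cannot be replaced by $2^{ck}$ for any $c<1$, unless the strong exponential time hypothesis fails.

Several ingredients are borrowed. The thickened set is the relaxed feasible set of [11], and our use of it resembles the $\epsilon$-active sets of [6]. The subproblems are of prox-linear type [3, 4], and the control of infeasibility follows [7, 20]. Universal sets come from derandomization [14]. The lower bound uses the tent-map representation of the square in [23].

### 1.2 Notation

Let $D=\{z\in\mathbb R^2_+\mid z_1z_2=0\}$, $F_i=(G_i,H_i)$ and $F=(F_1,\dots,F_p)$. The feasible set and the constraint violation are

$$
X=\{x\in C\mid F(x)\in D^p\},\qquad v(x)=\operatorname{dist}(F(x),D^p).
$$

For vectors in $\mathbb R^{2p}$, a subscript $i$ selects a pair. A superscript $j$ or $A$ selects a scalar component or a set of them. We write $JF$ for the Jacobian, $\mathrm B(x,r)$ for the closed Euclidean ball, $\Pi$ for projections, and $P^\circ$ for the polar of a cone $P$.

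## 2 Preliminaries and Supporting Results

### 2.1 Assumptions and Cost Model

The following combines Assumptions 5.1 and 5.2 of [20] and is in force throughout.

**Assumption 2.1.** The level sets of $f$ on $C$ are compact. The gradient $\nabla f$ is $L_f$-Lipschitz, each $F_i$ is $K_i$-Lipschitz, and each $JF_i$ is $L_i$-Lipschitz.

Put $K=(\sum_iK_i^2)^{1/2}$ and $L=(\sum_iL_i^2)^{1/2}$. After enlarging the constants, we assume $K_i>0$ and $K,L,L_f\ge1$. Then $\|JF(x)\|\le K$ and

$$
\|F(x+d)-F(x)-JF(x)d\|\le\tfrac L2\|d\|^2. \tag{2.1}
$$

A *gradient evaluation* computes $f,\nabla f,F,JF$ at one point. A *basic operation* consists of one product with a stored Jacobian, one product with its transpose, and one projection onto $C$. It is comparable to one projected gradient iteration in [20]. Upper bounds refer to exact real arithmetic.

### 2.2 Stationarity Concepts

The limiting normal cone of $D$ is

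$$
N_D(z)=\begin{cases}\{0\}\times\mathbb R&\text{if }z_1>0,\\ \mathbb R\times\{0\}&\text{if }z_2>0,\\ \mathbb R^2_-\cup D&\text{if }z=0.\end{cases}
$$

A point $x\in X$ is *M-stationary* if $0\in\nabla f(x)+JF(x)^\top y+N_C(x)$ with $y_i\in N_D(F_i(x))$ for all $i$. C-stationarity also allows $y_i\in\mathbb R^2_+$ when $F_i(x)=0$. The point is *B-stationary* if $\langle\nabla f(x),d\rangle\ge0$ for all $d$ in the tangent cone of $X$ at $x$.

Fix $\beta\in(0,1)$. As in [20], let $\Pi^\beta(z)=(0,0)$ if $(1-\beta)z_1<z_2<z_1/(1-\beta)$. Otherwise let $\Pi^\beta(z)$ be the unique nearest point of $D$.

**Definition 2.2 (Approximate M-stationarity).** A point $x\in C$ is *$(\epsilon,\epsilon_d)$-M-stationary* if $v(x)\le\epsilon$ and there is $y\in\mathbb R^{2p}$ with

$$
\operatorname{dist}\bigl(-\nabla f(x)-JF(x)^\top y,\,N_C(x)\bigr)\le\epsilon_d,\qquad y_i\in N_D\bigl(\Pi^\beta(F_i(x))\bigr)\ \text{ for all }i.
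$$

Since $\|\min\{G(x),H(x)\}\|\le v(x)$, the case $\epsilon_d=\epsilon$ implies the approximate C-stationarity conditions of [20, Theorem 5.7].

**Definition 2.3 (Approximate B-stationarity).** A point $x\in C$ is *$(\epsilon,M)$-B-stationary* if $\operatorname{dist}(x,X)\le M\epsilon^2$ and

$$
\langle\nabla f(x),x'-x\rangle\ge-M\bigl(\epsilon^2+\|x'-x\|^2\bigr)\qquad\text{for all }x'\in X. \tag{2.2}
$$

In particular, the slope of $f$ toward any feasible point at distance $\epsilon$, on any branch, is at least $-2M\epsilon$.

### 2.3 Constraint Qualifications

The *local error bound* holds at $x\in X$ if, for some $\kappa$, we have $\operatorname{dist}(u,X)\le\kappa v(u)$ for all $u\in C$ near $x$. It follows from the basic constraint qualification [17, Example 9.44], and hence from BCCQ and MPCC-MFCQ [20, (2.3)]. It also follows from the MPCC constant positive linear dependence condition [8].

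Let $A(x)$ index the scalar components of $F$ that vanish at $x\in X$ but do not vanish identically. Call a subspace $V$ *flat at $x$* if condition (R3) below holds for some $r>0$. The *rank deficiency* at $x$ is

$$
k(x)=\min_{V\text{ flat at }x}\ \bigl(|A(x)|-\dim JF^{A(x)}(x)V\bigr)\in\{0,\dots,2p\}.
$$

If $C$ is polyhedral, the null space of its active constraints is flat. Then $k(x)$ is at most the number of all active gradients minus their rank. In particular, $k(x)=0$ when these gradients are linearly independent.

Complexity bounds require a quantitative form of these notions.

**Definition 2.4 (Regular point).** Let $k\ge0$ be an integer, $\kappa\ge1$ and $r\in(0,1]$. A point $x\in C$ is *$(k,\kappa,r)$-regular* if there are a set $A\subseteq\{1,\dots,2p\}$ and a subspace $V$ such that every $u\in C\cap\mathrm B(x,r)$ satisfies:

- (R1) $\operatorname{dist}(u,X)\le\kappa v(u)$;
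- (R2) for each $j\notin A$, either $F^j\equiv0$ or $F^j(u)\ge r$;
- (R3) $(u+V)\cap\mathrm B(x,r)\subseteq C$;
- (R4) the restriction of $JF^A(u)$ to $V$ has at least $|A|-k$ singular values of size at least $1/\kappa$.

Regularity persists when $\kappa$ increases or $r$ decreases. For $k=2p$, only (R1) is a restriction.

**Lemma 2.5.**

(i) If the local error bound holds at $x\in X$ and $k\ge k(x)$, then $x$ is $(k,\kappa,r)$-regular for some $\kappa$ and $r$.

(ii) If $x$ is $(k,\kappa,r)$-regular, then every point of $C\cap\mathrm B(x,r/2)$ is $(k,\kappa,r/2)$-regular.

*Proof.* For (i), take $A=A(x)$ and a minimizing flat subspace. The components of $F$ and the singular values are continuous, so (R1)–(R4) hold for large $\kappa$ and small $r$. For (ii), keep $A$ and $V$, and note that the smaller ball lies in $\mathrm B(x,r)$. ∎

## 3 Convex Models of the Complementarity Set

We construct two kinds of convex models. The first produces multipliers, and the second detects descent on other branches.

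### 3.1 Thickening

For $\delta>0$, let

$$
E_\delta=\{z\in\mathbb R^2_+\mid\min\{z_1,z_2\}\le2\delta\}.
$$

Let $c(\cdot)$ be the projection of $\mathbb R$ onto $[0,2\delta]$. To each $z\in\mathbb R^2$ we attach a quadrant or a line:

$$
Q_\delta(z)=\begin{cases}\mathbb R^2_+&\text{if }\max\{z_1,z_2\}\le\delta,\\ \mathbb R\times\{c(z_2)\}&\text{if }z_1>\delta\text{ and }z_1\ge z_2,\\ \{c(z_1)\}\times\mathbb R&\text{otherwise.}\end{cases}
$$

Half-lines are avoided on purpose, because their endpoints have normals of mixed sign.

**Lemma 3.1.** Let $Q=Q_\delta(z)$ and $\|z'-z\|\le\beta\delta/2$. The following hold:

(i) $\operatorname{dist}(z,Q)\le\operatorname{dist}(z,E_\delta)$ and $\operatorname{dist}(z',E_\delta)\le\operatorname{dist}(z',Q)$.

(ii) If $Q$ is a line, every vector normal to it lies in $N_D(\Pi^\beta(z'))$.

(iii) If $y\in\mathbb R^2_-$ vanishes in each coordinate where $z'$ is positive, then $y\in N_D(\Pi^\beta(z'))$.

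*Proof.* (i) If $Q=\mathbb R^2_+$, then $E_\delta\subseteq Q$ and $\Pi_Q(z')\in[0,2\delta]^2\subseteq E_\delta$. This gives both inequalities.

Otherwise assume by symmetry that $Q=\mathbb R\times\{c(z_2)\}$. If $z_2\le2\delta$, then

$$
\operatorname{dist}(z,Q)=\max\{-z_2,0\}\le\operatorname{dist}(z,E_\delta).
$$

If $z_2>2\delta$, then $\operatorname{dist}(z,Q)=\min\{z_1,z_2\}-2\delta$, which is at most $\operatorname{dist}(z,E_\delta)$ because the minimum is $1$-Lipschitz. Finally, $z_1'>0$ implies $\Pi_Q(z')=(z_1',c(z_2))\in E_\delta$.

(ii) For the same line, $z_1'>(1-\beta/2)z_1>0$ and $z_2'<(1+\beta/2)z_1$. Hence $(1-\beta)z_2'<z_1'$, so $\Pi^\beta(z')$ is $(0,0)$ or $(z_1',0)$. The normal cone at either point contains $\{0\}\times\mathbb R$.

(iii) If $z'\le0$, then $\Pi^\beta(z')=0$ and $y\in\mathbb R^2_-$. If exactly one coordinate of $z'$ is positive, then $\Pi^\beta(z')$ lies on the corresponding axis and $y$ is normal to that axis. If both are positive, then $y=0$. ∎

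### 3.2 A Small Family of Branches

Let $D_+=\mathbb R_+\times\{0\}$ and $D_-=\{0\}\times\mathbb R_+$. The *branches* of $D^p$ are the cones $P_\omega=\prod_iD_{\omega_i}$ with $\omega\in\{+,-\}^p$.

Fix $k$ and put $q=\min\{k+1,p\}$. Let $\mathcal U\subseteq\{+,-\}^p$ be *$q$-universal*, meaning that every sign pattern on at most $q$ indices extends to a member of $\mathcal U$. There are at most $(2p)^q$ patterns on $q$ indices, and $m$ random sign vectors all miss a given one with probability less than $e^{-m2^{-q}}$. So such a set exists with

$$
|\mathcal U|\le\lceil q2^q\ln(2p)\rceil.
$$

One of size $2^qq^{O(\log q)}\log(2p)$ can be constructed deterministically in time $2^qq^{O(\log q)}\operatorname{poly}(p)$ [14].

Write $\theta_i=G_i-H_i$ and $I_\tau(u)=\{i\mid|\theta_i(u)|\le\tau\}$. Let $\mathcal P(u)$ consist of the branches $P_\omega$ such that, for some $\tau\ge0$:

- $\omega$ agrees with a member of $\mathcal U$ on $I_\tau(u)$, and
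- $\omega_i$ is the sign of $\theta_i(u)$ for $i\notin I_\tau(u)$.

The sets $I_\tau(u)$ are nested, so

$$
|\mathcal P(u)|\le N:=p|\mathcal U|+1.
$$

With the first choice of $\mathcal U$, we have $N\le2^k\operatorname{poly}(p)$. Put $\chi=5pK\kappa$.

**Lemma 3.2 (Few branches suffice).** Let $\bar x$ be $(k,\kappa,r)$-regular and $u\in C\cap\mathrm B(\bar x,r/2)$. Let $x'\in X$ satisfy $\ell:=\|x'-u\|\le r/\chi^2$. For every $a\in\mathbb R^n$, there are $P\in\mathcal P(u)$ and $d\in C-u$ with

$$
\langle a,d\rangle=\langle a,x'-u\rangle,\qquad\|d\|\le\chi\ell,\qquad\operatorname{dist}(F(u)+JF(u)d,P)\le\tfrac L2\ell^2.
$$

*Proof.* Put $J=JF(u)$, $z=F(x')$, $\tau=\sqrt2K\ell$ and $I=I_\tau(u)$. We have $|\theta_i(x')-\theta_i(u)|\le\tau$ for all $i$. For $i\notin I$, the pair $z_i$ therefore lies on the half-line selected by the sign of $\theta_i(u)$. For $i\in I$,

$$
\|z_i\|_1=|\theta_i(x')|\le2\tau<r.
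$$

Let $S$ index the positive scalar components of the pairs $z_i$ with $i\in I$. Condition (R2) at $x'$ gives $S\subseteq A$.

By (R4), there are a subspace $W\subseteq\mathbb R^A$ of codimension at most $k$ and a linear map $R:W\to V$ with $J^AR\xi=\xi$ and $\|R\|\le\kappa$. The subspace

$$
W_a=\{\xi\in W\mid\langle a,R\xi\rangle=0\}
$$

has codimension at most $k+1$ in $\mathbb R^A$. Regard $\mathbb R^S$ as a coordinate subspace of $\mathbb R^A$, and consider

$$
\operatorname*{minimize}_{\zeta\in\mathbb R^S_+}\ \|\zeta\|_1\quad\text{subject to}\quad\zeta-z^S\in W_a.
$$

This linear program is in standard form with at most $k+1$ equations. It is bounded below, and $z^S$ is feasible. Hence it has an optimal basic solution $\zeta$, with at most $k+1$ nonzero entries. Since $\zeta$ and $z^S$ are nonnegative,

$$
\|\zeta-z^S\|\le\bigl(\|\zeta\|_1^2+\|z^S\|_1^2\bigr)^{1/2}\le\sqrt2\cdot2p\tau=4pK\ell.
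$$

Set $e=R(\zeta-z^S)$ and $d=x'-u+e$. Then $\langle a,e\rangle=0$, $\|e\|\le4pK\kappa\ell$ and $\|d\|\le\chi\ell\le r/5$. Thus $u+d=x'+e$ lies in $\mathrm B(\bar x,r)$, and it belongs to $C$ by (R3).

Let $z'=z+Je$. By (2.1), $\|F(u)+Jd-z'\|\le\frac L2\ell^2$. It remains to find $P\in\mathcal P(u)$ containing $z'$.

The vector $z'$ equals $\zeta$ on $S$. It equals $z$ on $A\setminus S$ and on the components of $F$ that vanish identically. Every other component has $z^j\ge r$ and changes by at most $K\chi\ell\le r/5$. Therefore $z'\ge0$, and its support is contained in that of $z$.

It follows that $z'\in D^p$, that the pairs outside $I$ keep their half-lines, and that at most $q$ pairs in $I$ are nonzero. Some member of $\mathcal U$ matches the half-lines of these pairs. The zero pairs lie on both half-lines, so the resulting branch contains $z'$. ∎

### 3.3 The Convex Subproblems

For $\alpha\ge0$ and $t\ge0$, let

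$$
\psi_\alpha(t)=\max_{0\le\tau\le1}\bigl(\tau t-\tfrac\alpha2\tau^2\bigr).
$$

This function is convex, increasing and $1$-Lipschitz. We have $\psi_0(t)=t$, and $\psi_\alpha(t)=t^2/(2\alpha)$ when $\alpha>0$ and $t\le\alpha$. Every subproblem below has the form

$$
\operatorname*{minimize}_{d\in C-u}\ m(d):=\langle a,d\rangle+\mu\|d\|^2+\psi_\alpha\bigl(\operatorname{dist}(F(u)+Jd,Q)\bigr). \tag{3.1}
$$

Here $u\in C$, $J=JF(u)$, $\mu>0$ and $Q=\bar z+P$, where $P$ is a product of copies of $\{0\}$, $\mathbb R_+$ and $\mathbb R$.

With $b=F(u)-\bar z$ and $Y=P^\circ\cap\mathrm B(0,1)$, we have $m(d)=\max_{y\in Y}\mathcal L(d,y)$, where

$$
\mathcal L(d,y)=\langle a,d\rangle+\mu\|d\|^2+\langle y,b+Jd\rangle-\tfrac\alpha2\|y\|^2.
$$

The minimizer of $\mathcal L(\cdot,y)$ over $C-u$ is

$$
d(y)=\Pi_C\Bigl(u-\frac{a+J^\top y}{2\mu}\Bigr)-u. \tag{3.2}
$$

An *$\eta$-solution* is a pair $(d,y)$ with $y\in Y$, $d=d(y)$ and $m(d)-\mathcal L(d,y)\le\eta$. By weak duality, it satisfies $m(d)\le\min m+\eta$.

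**Lemma 3.3.** Put $\Lambda=K^2/(2\mu)+\alpha$, $\Theta=\|b\|+K\|a\|/\mu+\Lambda$ and $\Xi=\log(2+p\Theta/\eta)$. An $\eta$-solution can be computed in either of the following ways:

(i) with $O(p^2\Xi)$ basic operations, each accompanied by $O(n+p^2)$ arithmetic operations;

(ii) if $\alpha>0$, with $O(\sqrt{\Lambda/\alpha}\,\Xi)$ basic operations, each accompanied by $O(n+p)$ arithmetic operations.

*Proof.* The dual function $\varphi(y)=\mathcal L(d(y),y)$ is $\alpha$-strongly concave. Its gradient $b+Jd(y)-\alpha y$ is $\Lambda$-Lipschitz, is bounded by $\Theta$ on $Y$, and costs one basic operation.

Let $g=\max_{y'\in Y}\langle\nabla\varphi(y),y'-y\rangle$. Concavity of $\mathcal L(d(y),\cdot)$ gives $m(d(y))-\varphi(y)\le g$. Since $Y$ has diameter at most $2$,

$$
\max_Y\varphi-\varphi(y)\ge\max_{0\le\tau\le1}(\tau g-2\Lambda\tau^2)\ge\min\Bigl\{\frac g2,\frac{g^2}{8\Lambda}\Bigr\}.
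$$

It thus suffices to maximize $\varphi$ to accuracy $\eta'=\min\{\eta/2,\eta^2/(8\Lambda)\}$.

Within its linear span, $Y$ contains a ball of radius $1/(2\sqrt{2p})$. Separation from $Y$ and projection onto $Y$ cost $O(p)$. The ellipsoid method therefore needs $O(p^2\log(2+p\Theta/\eta'))$ iterations [15, Section 3.2]. For $\alpha>0$, the accelerated projected gradient method needs $O(\sqrt{\Lambda/\alpha}\log(2+\Theta/\eta'))$ iterations [15, Section 2.2]. Both logarithms are $O(\Xi)$. ∎

## 4 Algorithm and Complexity Analysis

### 4.1 Parameters and Auxiliary Lemmas

Fix $\epsilon\in(0,\frac12]$, $\epsilon_d\in[\epsilon,1]$ and $x^0\in C$ with $v(x^0)^2\le\epsilon^2/2$. The initialization required in [20, Algorithm 2] implies this inequality. Let $\Delta\ge\max\{1,f(x^0)-\inf_Cf\}$; Remark 4.5 explains why $\Delta$ need not be known. Set

$$
\rho=\frac{32\Delta}\epsilon,\qquad h=\frac{\beta\epsilon^2}{128\Delta(K+L+L_f)},\qquad\delta_i=\frac{2K_ih}\beta.
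$$

The merit function is

$$
s(x)=f(x)+\rho\,\psi_\epsilon(w(x)),\qquad w(x)=\operatorname{dist}\Bigl(F(x),\prod_iE_{\delta_i}\Bigr).
$$

Every point of $E_\delta$ lies within $2\delta$ of $D\subseteq E_\delta$. Hence

$$
w\le v\le w+4Kh/\beta\le w+\epsilon^2/32. \tag{4.1}
$$

Call $x\in C$ *admissible* if $s(x)\le s(x^0)$. Since $\psi_\epsilon(w(x^0))\le\epsilon/4$, an admissible point satisfies $\psi_\epsilon(w(x))\le\epsilon/4+\Delta/\rho=\psi_\epsilon(3\epsilon/4)$. Consequently,

$$
w(x)\le\tfrac34\epsilon,\qquad v(x)\le\tfrac78\epsilon,\qquad f(x^0)-\Delta\le f(x)\le s(x)\le f(x^0)+8\Delta. \tag{4.2}
$$

Let $\Omega=\{x\in C\mid f(x)\le f(x^0)+8\Delta\}$ and $\Gamma=L_f+\max_\Omega\|\nabla f\|$. Then $\|\nabla f\|\le\Gamma$ within distance $1$ of $\Omega$.

**Descent step at $x$.** Compute an $\eta$-solution $(d,y)$ of (3.1) with $u=x$ and

$$
a=\frac{\nabla f(x)}\rho,\quad\mu=\frac{\epsilon_d}{4\rho h},\quad\alpha=\epsilon,\quad Q=\prod_iQ_{\delta_i}(F_i(x)),\quad\eta=\frac{\epsilon h^2}2.
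$$

If $\|d\|\le h$, *stop* with output $x^+=x+d$. Otherwise move to $x+hd/\|d\|$.

These parameters satisfy $\rho\ge1$ and $\mu\ge K+L+L_f$.

**Lemma 4.1.** Let $x$ be admissible. If the descent step stops, its output is $(\epsilon,\epsilon_d)$-M-stationary. Otherwise the step stays in $C$ and decreases $s$ by at least $\epsilon_dh/16$.

*Proof.* Suppose first that $\|d\|>h$. Put $e=hd/\|d\|$, so that $x+e\in C$. The function $l=m-\mu\|\cdot\|^2$ is convex. From $m(d)\le m(0)+\eta$ and $\eta\le\mu h^2/4$, we get $l(d)\le l(0)-\frac34\mu\|d\|^2$. By convexity,

$$
l(e)\le l(0)-\tfrac34\mu h^2.
$$

The first inequality of Lemma 3.1(i) gives $f(x)+\rho l(0)\le s(x)$. The second applies to $z'=F_i(x+e)$, because $K_ih=\beta\delta_i/2$. Together with (2.1), it gives

$$
s(x+e)\le f(x)+\rho l(e)+\tfrac12(L_f+\rho L)h^2\le s(x)-\tfrac14\rho\mu h^2=s(x)-\frac{\epsilon_dh}{16}.
$$

Suppose now that $\|d\|\le h$. Then $v(x^+)\le\frac78\epsilon+Kh\le\epsilon$. In each pair whose model is the quadrant, set to zero those components $y^j$ for which $F^j(x^+)>0$. Call the resulting vector $y'\in Y$, and put $y''=y-y'\le0$. By Lemma 3.1(ii) and (iii),

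$$
\rho y_i'\in N_D\bigl(\Pi^\beta(F_i(x^+))\bigr)\qquad\text{for all }i.
$$

On the support of $y''$ we have $b=F(x)$ and $F(x^+)>0$. Hence (2.1) yields

$$
\frac{\epsilon h^2}2\ge\mathcal L(d,y')-\mathcal L(d,y)=-\langle y'',b+Jd\rangle+\frac\epsilon2\|y''\|^2\ge-\frac{Lh^2}2\|y''\|+\frac\epsilon2\|y''\|^2.
$$

As $Lh\le\epsilon$, this implies $\|y''\|^2\le h\|y''\|+h^2$, so $\|y''\|\le2h$.

By (3.2), $-\nabla f(x)-\rho J^\top y-2\rho\mu d\in N_C(x^+)$. Therefore

$$
\operatorname{dist}\bigl(-\nabla f(x^+)-\rho JF(x^+)^\top y',N_C(x^+)\bigr)\le(2\rho\mu+L_f+\rho L+2\rho K)h\le4\rho\mu h=\epsilon_d.\qquad∎
$$

We next define the step that changes branches. For every $P\in\mathcal P(u)$, compute an $\eta$-solution of (3.1) with $Q=P$ and $\alpha=0$. Let $d$ be the one with the least objective value, and write $\operatorname{Br}(u,a,\mu,\eta)=u+d$.

Suppose that $\mu\ge L$ and that $u,x'$ are as in Lemma 3.2. That lemma and (2.1) show that $u^+=\operatorname{Br}(u,a,\mu,\eta)$ satisfies

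$$
\langle a,u^+-u\rangle+\tfrac\mu2\|u^+-u\|^2+v(u^+)\le\langle a,x'-u\rangle+2\mu\chi^2\|x'-u\|^2+\eta. \tag{4.3}
$$

**Escape step at $x$.** Put $\gamma=\|\nabla f(x)\|+L_f$. For each $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge\epsilon$, generate

$$
u^0=\operatorname{Br}\Bigl(x,\frac t{2\gamma}\nabla f(x),L,\epsilon^2\Bigr),\qquad u^{j+1}=\operatorname{Br}\Bigl(u^j,0,\frac{t^2}{v(u^j)},\frac{v(u^j)}4\Bigr).
$$

Discard $t$ as soon as one of these points leaves $\mathrm B(x,1)$ or $v(u^{j+1})>v(u^j)/2$. Otherwise, the first $u^j$ with $v(u^j)\le\epsilon^2$ ends the sequence and is the *trial point* for $t$.

If some trial point $u$ has $s(u)\le s(x)-\epsilon^2$, the step *succeeds* and moves to $u$. Otherwise it *fails*.

The step uses neither $\kappa$ nor $r$. At a regular point, its failure has the following consequences. Define

$$
M_0(r)=\frac{9\Gamma^2L\chi^4}r+16\Delta.
$$

**Lemma 4.2.** Let $\bar x$ be admissible and $(k,\kappa,r)$-regular. Write $M_0=M_0(r)$ and $r_0=r/\chi^2$. Suppose that $\epsilon\le1/M_0$ and that the escape step fails at $\bar x$. The following hold:

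(i) Every $x'\in X\cap\mathrm B(\bar x,r_0)$ satisfies

$$
s(\bar x)\le f(x')+M_0\bigl(\epsilon^2+\|x'-\bar x\|^2\bigr).
$$

(ii) Every admissible $x\in\mathrm B(\bar x,2\epsilon)$ satisfies

$$
s(\bar x)-s(x)+12\,w(x)^2/\epsilon^2\le12\kappa^2M_0\epsilon^2.
$$

*Proof.* (i) Let $t$ be the power of two in $(r_0/2,r_0]$. Then $\epsilon\le t/(4L\chi^2)$, so this value of $t$ is tried. Put $a=t\nabla f(\bar x)/(2\gamma)$, $d=u^0-\bar x$ and $v_j=v(u^j)$.

We have $\|a\|\le t/2$ and $\operatorname{dist}(\bar x,X)\le\kappa\epsilon\le t/(20L\chi)$. Apply (4.3) with $x'$ a nearest feasible point to $\bar x$:

$$
-\frac t2\|d\|+\frac L2\|d\|^2+v_0\le\frac{t^2}{8L}.
$$

Completing the square gives $v_0\le t^2/(4L)$ and $\|d\|\le3t/2$.

We show by induction that, as long as the sequence continues,

$$
v_{j+1}\le v_j/2,\qquad\|u^{j+1}-u^j\|\le v_j/t. \tag{4.4}
$$

If this holds for all smaller indices, then $\|u^j-\bar x\|\le3t/2+2v_0/t\le2t\le r/2$. Moreover, $t^2/v_j\ge L$ and $\operatorname{dist}(u^j,X)\le\kappa v_j\le r_0$. Since $t\chi\kappa\le1/5$, inequality (4.3) with a nearest feasible point gives

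$$
\frac{t^2}{2v_j}\|u^{j+1}-u^j\|^2+v_{j+1}\le2t^2\chi^2\kappa^2v_j+\frac{v_j}4\le\frac{v_j}2.
$$

This proves (4.4). So $t$ is not discarded, and its trial point $u$ satisfies $\|u-u^0\|\le2v_0/t$.

The function $f$ is $\gamma$-Lipschitz on $\mathrm B(\bar x,1)$, and $L_f\le2\gamma L/t$. Thus

$$
f(u)\le f(u^0)+\frac{2\gamma}tv_0\le f(\bar x)+\frac{2\gamma}t\Bigl(\langle a,d\rangle+\frac L2\|d\|^2+v_0\Bigr).
$$

Now apply (4.3) to the first step again, with an arbitrary $x'\in X$ at distance $\ell\le r_0$ from $\bar x$:

$$
\begin{aligned}
f(u)&\le f(\bar x)+\langle\nabla f(\bar x),x'-\bar x\rangle+\frac{4\Gamma}{r_0}(2L\chi^2\ell^2+\epsilon^2)\\
&\le f(x')+\frac{9\Gamma L\chi^4}r\ell^2+\frac{4\Gamma\chi^2}r\epsilon^2.
\end{aligned}
$$

Since the step fails and $w(u)\le\epsilon^2$, we have $s(\bar x)<s(u)+\epsilon^2\le f(u)+(16\Delta+1)\epsilon^2$. This proves (i).

(ii) Let $\hat x$ be a nearest feasible point to $x$, and write $w=w(x)$. By (R1), (4.1) and (4.2),

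$$
\|\hat x-x\|\le\kappa(w+\epsilon^2),\qquad\|\hat x-\bar x\|\le3\kappa\epsilon\le r_0.
$$

Part (i) gives

$$
s(\bar x)\le f(x)+\Gamma\kappa(w+\epsilon^2)+10\kappa^2M_0\epsilon^2.
$$

Substitute $f(x)=s(x)-16\Delta w^2/\epsilon^2$ and use $\Gamma\kappa w\le4w^2/\epsilon^2+\Gamma^2\kappa^2\epsilon^2/16$. The claim follows because $\Delta\ge1$ and $M_0\ge\Gamma^2$. ∎

### 4.2 Algorithm and Outer Complexity

> **Algorithm 1** (Thickening and branching).
>
> **Initialization:** Choose $k$ and a universal set $\mathcal U$ as in Section 3.2. Set $x=x^0$.
>
> **Repeat:**
> 1. Take escape steps until one fails. Let $\bar x$ be the current point.
> 2. Take up to $\lceil\epsilon/h\rceil$ descent steps from $\bar x$.
>
> **Until** a descent step stops. Return its output $x^+$.

**Theorem 4.3 (Outer complexity).** Let Assumption 2.1 hold. For given $\kappa\ge1$ and $r\in(0,1]$, put $M=200\kappa^2M_0(r/2)$.

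(i) Algorithm 1 terminates after at most $1+144\Delta/(\epsilon_dh)$ descent steps and $1+144\Delta/\epsilon^2$ escape steps. Its output is $(\epsilon,\epsilon_d)$-M-stationary. This also holds if Step 1 is omitted.

(ii) If the output is $(k,\kappa,r)$-regular and $\epsilon\le1/M$, then it is $(\epsilon,M)$-B-stationary.

(iii) Suppose that every $x\in\Omega$ with $v(x)\le\epsilon$ is $(k,\kappa,r)$-regular, and that $\epsilon_d\ge M\epsilon$. Then the algorithm terminates in its first round, and its output is $(\epsilon,M)$-B-stationary.

*Proof.* (i) The merit function decreases at every move, so all iterates before the output are admissible. By (4.2), the total decrease is at most $9\Delta$.

Each descent step except the last contributes $\epsilon_dh/16$, which gives the first count. Each successful escape contributes $\epsilon^2$. Each failed escape except the last is followed by a complete Step 2, which contributes at least $\epsilon\epsilon_d/16\ge\epsilon^2/16$. This gives the second count. Lemma 4.1 gives the stationarity claim.

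(ii) Consider the last round, and let $x$ be the point at which the descent step stops. All points of Step 2, including $x^+$, lie within $\epsilon+h\le2\epsilon\le r/2$ of $\bar x$. By Lemma 2.5(ii), $\bar x$ is $(k,\kappa,r/2)$-regular. So Lemma 4.2 applies with $M_0=M_0(r/2)$ and $r_0=r/(2\chi^2)$.

Since $s(x)\le s(\bar x)$, Lemma 4.2(ii) gives $w(x)\le\kappa\sqrt{M_0}\,\epsilon^2$. Using $\|x^+-x\|\le\epsilon^2$, we obtain

$$
\operatorname{dist}(x^+,X)\le\kappa\bigl(w(x)+\epsilon^2\bigr)+\epsilon^2\le M\epsilon^2.
$$

For $x'\in X\cap\mathrm B(\bar x,r_0)$, Lemma 4.2(i) gives

$$
f(x^+)\le s(\bar x)+\Gamma\epsilon^2\le f(x')+M_0\bigl(10\epsilon^2+2\|x'-x^+\|^2\bigr).
$$

Combining this with

$$
f(x')\le f(x^+)+\langle\nabla f(x^+),x'-x^+\rangle+\tfrac{L_f}2\|x'-x^+\|^2
$$

proves (2.2) for these $x'$. Every other $x'\in X$ has $\|x'-x^+\|\ge r_0/2$. For such points,

$$
\langle\nabla f(x^+),x'-x^+\rangle\ge-\frac{2\Gamma}{r_0}\|x'-x^+\|^2\ge-M\|x'-x^+\|^2.
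$$

(iii) We have $\epsilon\le1/M$ because $\epsilon_d\le1$. The first point $\bar x$ is $(k,\kappa,r/2)$-regular by (4.2). A complete Step 2 would stay in $\mathrm B(\bar x,2\epsilon)$ and decrease $s$ by at least

$$
\epsilon\epsilon_d/16\ge M\epsilon^2/16>12\kappa^2M_0(r/2)\,\epsilon^2.
$$

This contradicts Lemma 4.2(ii). So the algorithm stops in the first round, and the argument for (ii) applies to $\bar x$. ∎

### 4.3 Total Complexity

In the next theorem, the constants in $O(\cdot)$ depend only on $K,L,L_f,\Delta,\beta$. As in [20], they involve sums over the constraints. The notation $\tilde O(\cdot)$ also hides powers of logarithms of $\epsilon^{-1}$, $p$, $\Gamma$ and $\max_\Omega\|F\|$.

**Theorem 4.4 (Total complexity).** Let Assumption 2.1 hold.

(i) With $\epsilon_d=\epsilon$, Algorithm 1 uses $O(\epsilon^{-3})$ gradient evaluations and

$$
\tilde O\bigl(\min\{p^2,\epsilon^{-1/2}\}\,\epsilon^{-3}+Np^2\epsilon^{-2}\bigr)
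$$

basic operations. Its output is $(\epsilon,\epsilon)$-M-stationary. Under the conditions of Theorem 4.3(ii), it is also $(\epsilon,M)$-B-stationary. If only M-stationarity is wanted, Step 1 and the term containing $N$ can be dropped.

(ii) Under the conditions of Theorem 4.3(iii), the algorithm uses $O(\epsilon^{-2}\log^2\epsilon^{-1})$ gradient evaluations and $\tilde O(Np^2\epsilon^{-2})$ basic operations. Its output is both $(\epsilon,\epsilon_d)$-M-stationary and $(\epsilon,M)$-B-stationary.

*Proof.* A descent step uses one gradient evaluation and one subproblem. Its parameters satisfy $\Lambda/\alpha\le1+K^2/\epsilon$ and $\Xi=\tilde O(1)$. By Lemma 3.3, it costs $\tilde O(\min\{p^2,\epsilon^{-1/2}\})$ basic operations.

An escape step tries $O(\log\epsilon^{-1})$ values of $t$. For each value that is not immediately discarded, $v(u^0)\le K+1$, and the sequence continues only while $v$ is halved. The step therefore makes $O(\log^2\epsilon^{-1})$ calls to $\operatorname{Br}$ and as many gradient evaluations, up to a constant factor.

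Each call solves at most $N$ subproblems at a point within distance $1$ of $\Omega$. Their parameters satisfy $\|a\|\le1$, $\mu\ge\epsilon^2/(K+1)$ and $\eta\ge\epsilon^2/4$. By Lemma 3.3(i), an escape step costs $\tilde O(Np^2)$ basic operations.

By Theorem 4.3, there are $O(\epsilon^{-2})$ escape steps. There are $O(\epsilon^{-3})$ descent steps in case (i), and at most $\lceil\epsilon/h\rceil=O(\epsilon^{-1})$ in case (ii). Multiplying the counts by the costs completes the proof. ∎

**Remark 4.5.** The proofs use the bound $f\ge f(x^0)-\Delta$ only at iterates. If no valid $\Delta$ is known, start with $\Delta=1$, and restart with twice the value whenever an iterate violates this bound. The number of restarts is bounded independently of $\epsilon$, so the orders in Theorem 4.4 are unchanged.

**Remark 4.6.** Let $x^0\in X$. Suppose that the local error bound and $k(x)\le k$ hold at all $x\in X\cap\Omega$. Lemma 2.5 and compactness give constants $\kappa,r$ that are valid on a neighborhood of $X\cap\Omega$ in $C$. This neighborhood contains $\{x\in\Omega\mid v(x)\le\epsilon\}$ for small $\epsilon$. Running the algorithm with tolerances $(\epsilon/M,\epsilon)$ then achieves the rate of Theorem 4.4(ii).

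### 4.4 The Limiting Setting

**Corollary 4.7.** Fix $x^0\in X$ and $\Delta$. Let $x^\nu$ be the output of Algorithm 1 for $\epsilon=\epsilon_d=\epsilon_\nu\searrow0$. This sequence is bounded, and each of its cluster points $x^\star$ has the following properties:

(i) It is feasible and asymptotically M-stationary in the sense of [20, Definition 2.2].

(ii) If the local error bound holds at $x^\star$ and $k\ge k(x^\star)$, then it is B-stationary and M-stationary.

In particular, for $k=2p$, conclusion (ii) holds at every cluster point satisfying BCCQ.

*Proof.* The outputs lie within $\epsilon_\nu^2$ of the compact set $\Omega$, and $v(x^\nu)\to0$. Moreover,

$$
\|z-\Pi^\beta(z)\|\le\frac{\sqrt2}{1-\beta}\operatorname{dist}(z,D).
$$

Along a subsequence converging to $x^\star$, the points $\Pi^\beta(F_i(x^\nu))$ therefore converge to $F_i(x^\star)$. With Definition 2.2, this proves (i).

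For (ii), Lemma 2.5 shows that the tail of the subsequence is regular with fixed constants. Passing to the limit in Theorem 4.3(ii) gives

$$
\phi(x'):=\langle\nabla f(x^\star),x'-x^\star\rangle+M\|x'-x^\star\|^2\ge0\qquad\text{for all }x'\in X.
$$

This implies B-stationarity. By the error bound, $x^\star$ is also a local minimizer of $\phi+cv$ over $C$ for a sufficiently large $c$. The chain and sum rules for limiting subgradients [17, Theorem 10.6, Corollary 10.9 and Example 8.53] then give M-stationarity. ∎

## 5 Lower Bounds

We first record that the exponent in Theorem 4.4(i) is optimal. This follows by rescaling a result of Carmon, Duchi, Hinder and Sidford [2, Theorem 1 and Lemma 3], which we use in the following form.

There are universal constants $c_0,c_1>0$ such that, for all $\ell,\varepsilon>0$ and every deterministic algorithm using values and derivatives, some smooth function $g$ in a sufficiently large dimension satisfies:

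- $g(0)=0$, $g\ge-1$, $\|\nabla g\|\le c_1\sqrt\ell$, and $\nabla g$ is $\ell$-Lipschitz;
- $\|\nabla g\|>\varepsilon$ at the first $\lfloor c_0\ell\varepsilon^{-2}\rfloor$ query points.

**Proposition 5.1.** Every deterministic algorithm needs at least a constant multiple of $\epsilon^{-3}$ gradient evaluations, in the worst case, to find an $(\epsilon,\epsilon)$-M-stationary point. This holds for $p=1$, a feasible starting point, and $K,L,L_f,\Delta$ bounded by universal constants.

*Proof.* Take $\ell=1/\epsilon$ and $\varepsilon=2\epsilon$. With $C$ the whole space and $x^0=0$, set

$$
F(u,t)=\bigl(\epsilon(g(u)-t),\,1\bigr),\qquad f(u,t)=t+\tfrac12\max\{0,-2-t\}^2.
$$

An algorithm for this problem induces one for $g$, with the output counted as a final query.

If $v(u,t)\le\epsilon$, then $|g(u)-t|\le1$, so $t\ge-2$ and $\nabla f=(0,1)$. A stationarity residual of at most $\epsilon$ gives a scalar $y$ with $|1-\epsilon y|\le\epsilon$ and $|\epsilon y|\,\|\nabla g(u)\|\le\epsilon$. Thus $\|\nabla g(u)\|\le2\epsilon$, which cannot occur within the first $\lfloor c_0\epsilon^{-3}/4\rfloor$ queries.

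Finally, add to $f$ half the squared distance to a ball containing the origin and these queries. This makes the level sets compact and changes none of the answers. ∎

The next result concerns the factor $2^k$. The *strong exponential time hypothesis* (SETH) [10] states that for every $c<1$ there is a clause width for which satisfiability on $p$ variables cannot be decided in time $2^{cp}\operatorname{poly}(p)$.

**Theorem 5.2 (Optimality of the base).** Consider rational instances of (1.1) with strongly convex quadratic $f$, linear $F$, polyhedral $C$ and $x^0=0\in X$. Suppose that MPCC-MFCQ holds at every feasible point and that every point of $C$ is $(k,\kappa,1)$-regular. Let $S$ be the sum of the encoding length, $\kappa$, $\Delta$ and $\Gamma$.

Fix $c<1$ and a polynomial $\mathcal M\ge1$. Under SETH, no deterministic algorithm finds an $(\epsilon,\mathcal M(S))$-B-stationary point of every such instance in time $2^{ck}\operatorname{poly}(S,1/\epsilon)$.

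*Proof.* See Appendix A. ∎

With the deterministic universal sets of [14], the dependence on $k$ in Theorem 4.4 is $2^{k+o(k)}$, which matches this bound.

## 6 Conclusion

Under the assumptions of [20], convex subproblems suffice to reach approximate M-stationarity with the optimal exponent $3$, counting the work of solving them. Under a local error bound, the same method reaches approximate B-stationarity. Its combinatorial cost is exponential only in the rank deficiency, with a base that is optimal under SETH.

The constant $M$ is polynomial in $p$ and the regularity constants, and we have not optimized it. We do not know whether it can be made independent of $p$, or whether the factor $\min\{p^2,\epsilon^{-1/2}\}$ is necessary. The results are theoretical, and the practical performance of the method remains to be tested.

## Appendix A. Proof of Theorem 5.2

Choose an integer $b\ge1$ with $c(1+2/b)<1$. Let $\Phi$ be a formula in conjunctive normal form with $p$ variables and clauses of width at most $\ell$. After padding, divide the variables into $p/b$ groups of size $b$. We identify truth assignments with sign vectors. The MPCC has variables $x=(z,t,\sigma)\in\mathbb R^{2p+2}$ and $F(x)=z$.

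**Encoding a group.** Denote the pairs of $z$ in one group by $(G_j,H_j)$, $j=1,\dots,b$. Define linear forms in $(z,t)$ by

$$
g_b=\frac t2,\qquad g_{j-1}=\frac{G_j+g_j}2,\qquad e_j=G_j+H_j-2(t-g_j),
$$

$$
\pi=g_0-\sum_{j=1}^b4^{-j}g_j-4^{-b-1}t.
$$

For $t=1$ and $\omega\in\{+,-\}^b$, the equations $e_1=\dots=e_b=0$ have exactly one solution $z^\omega$ on the branch $\omega$. Indeed, solving them for $j=b,\dots,1$ gives

$$
g_{j-1}=\begin{cases}1-g_j/2&\text{if }\omega_j=+,\\ g_j/2&\text{if }\omega_j=-,\end{cases}
$$

and the nonzero entry of the $j$th pair is $2(1-g_j)\in(0,2)$.

The resulting value $\xi_\omega$ of $g_0$ is an odd multiple of $2^{-b-1}$. It determines $\omega$, since $\omega_j=+$ exactly when $g_{j-1}>1/2$. In both cases of the recursion,

$$
g_{j-1}(1-g_{j-1})=\tfrac14g_j+\tfrac14g_j(1-g_j).
$$

Iterating this identity gives $\pi(z^\omega,1)=\xi_\omega^2$. Hence the linear form

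$$
T_\omega=4^b(\pi-2\xi_\omega g_0+\xi_\omega^2t)
$$

takes the value $4^b(\xi_{\omega'}-\xi_\omega)^2$ at $(z^{\omega'},1)$. This is $0$ if $\omega'=\omega$ and at least $1$ otherwise.

**The instance.** Form a list of linear forms, starting with $\pm e_j$ for every group. For each clause, consider all assignments $(\omega^1,\dots,\omega^m)$ to the $m\le\ell$ groups that it meets. For each one that falsifies the clause, add the form

$$
t-T_{\omega^1}-\dots-T_{\omega^m},
$$

with each term evaluated on its own group. This adds at most $2^{b\ell}$ forms per clause.

Let $\phi(z,t)\ge0$ be the maximum of the listed forms, and put $B=1+\ell4^{b+1}$. Define

$$
C=\{x\mid0\le t\le1,\ \sigma\ge\phi(z,t)\},\qquad f(x)=\tfrac12\|x\|^2+\langle a,x\rangle,\qquad\langle a,x\rangle=B\sigma-t.
$$

Then $\|a\|\le2B$, and $X$ is star-shaped about the origin. The constants $\Delta$ and $\Gamma$ can be bounded in terms of $B$.

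**Regularity.** Starting from a point of $C$, we can change $z$ arbitrarily and remain in $C$ by increasing $\sigma$. Hence $(-y,0,0)\in N_C(x)$ forces $y=0$, which gives MPCC-MFCQ. Projecting $z$ onto $D^p$ in this way gives (R1) with $\kappa=1+\operatorname{Lip}\phi$, which is bounded in terms of $b$ and $\ell$.

Let $A=\{1,\dots,2p\}$. Let $V$ consist of the vectors $(z,0,0)$ on which the forms $e_j$, $g_0$ and $\pi$ of all groups vanish. Then $C+V=C$, the map $JF$ is an isometry on $V$, and $\dim V\ge2p-(p+2p/b)$. Every point of $C$ is therefore $(k,\kappa,1)$-regular with

$$
k=(1+2/b)p.
$$

**The decision rule.** Let $M\ge\mathcal M(S)$ be an integer, polynomially bounded in $p$ for fixed $b$ and $\ell$. Set

$$
\epsilon=\frac1{4000pB^2M^3},\qquad\delta=13BM\epsilon\le1.
$$

Let $x$ be $(\epsilon,M)$-B-stationary. We show that $\Phi$ is satisfiable if and only if $\|x\|>\delta$.

*Suppose that $\omega$ satisfies $\Phi$.* Concatenate the group solutions into $z^\omega$. Then $x^\omega=(z^\omega,1,0)\in X$ and $\|x^\omega\|^2\le5p$. Take $x'=\tau x^\omega$ with $\tau=1/(20pM)$. If $\|x\|\le\delta$, then

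$$
\langle\nabla f(x),x'-x\rangle\le-\tau+3B\delta,\qquad M\bigl(\epsilon^2+\|x'-x\|^2\bigr)\le3M\delta+\tau/2.
$$

By (2.2), $\tau/2\le6BM\delta$. This means $\epsilon\ge1/(3120pB^2M^3)$, a contradiction.

*Suppose that $\Phi$ is unsatisfiable.* Take any $(z,t,\sigma)\in X$ and a branch $\omega$ containing $z$. In each group, put $\tilde g_j=g_j(z,t)-t\,g_j(z^\omega,1)$. Then $\tilde g_b=0$, and $\tilde g_{j-1}$ equals either $\tilde g_j/2$ or $(e_j-\tilde g_j)/2$. Since $|e_j|\le\sigma$, induction gives $|\tilde g_j|\le\sigma$.

Consequently $|T_\omega(z,t)|\le4^{b+1}\sigma$ in each group. The assignment $\omega$ falsifies some clause, and the corresponding listed form gives $t\le B\sigma$. Thus $\langle a,\cdot\rangle\ge0$ on $X$.

Choose $\hat x\in X$ with $\|\hat x-x\|\le M\epsilon^2\le\epsilon$. If $\|\hat x\|\le\epsilon$, then $\|x\|\le2\epsilon\le\delta$. Otherwise $x'=(1-\epsilon/\|\hat x\|)\hat x$ is feasible and $\|x'-x\|\le2\epsilon$. Inequality (2.2) gives

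$$
-5M\epsilon^2\le\langle x+a,x'-x\rangle\le-\epsilon\|\hat x\|+(\|\hat x\|+2B)M\epsilon^2+2\epsilon^2.
$$

Since $M\epsilon\le1/4$, we obtain $\|\hat x\|\le12BM\epsilon$, and again $\|x\|\le\delta$.

An algorithm as in the theorem would therefore decide satisfiability in time $2^{c(1+2/b)p}\operatorname{poly}(p)$ for every fixed clause width. As $c(1+2/b)<1$ does not depend on the width, this contradicts SETH. ∎
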